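# Sharp Dimension Bounds for Limit Sets of Value Iteration in Single Controller Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point set of the set-based Bellman operator bounds the long-run value functions of a player who runs value iteration in a single controller stochastic game. With $S$ states, this set can have dimension $S$. We determine how much of it a trajectory can fill. If the opponent runs value iteration or follows any other deterministic finite-memory rule, the limit points have box dimension at most $\max\{S-2,0\}$. For every $S\ge3$ and every discount factor, we construct a zero-sum game in which two value iteration players attain dimension $S-2$ from almost every initial value function. For interval bounds and $S\ge4$, the sharp number is $S-3$. We also find the least possible codimension, up to absolute constants, when the number of actions is prescribed and the opponent may use any fixed response map. Finally, we show that value iteration players can fill all $S\ge3$ dimensions if both control the transitions.

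## 1 Introduction

A player who learns by dynamic programming in a stochastic game solves a Markov decision process (MDP) that changes whenever the opponent changes policy. The resulting value functions need not converge. For single controller games, Li, Adjé, Garoche and Açıkmeşe [9] showed that they approach a compact set $\mathcal V^\star$, the fixed point of a set-based Bellman operator, and enclosed $\mathcal V^\star$ in a computable interval set. They applied these bounds to a two player value iteration in which the opponent answers each policy through an unknown map $g$. In their simulations, trajectories come close to both ends of the interval bound.

We ask how far these bounds can be improved as sets. The set $\mathcal V^\star$ accounts for every sequence of costs, whereas an opponent with a fixed response map only reacts to the learner's own choices. We show that this always costs dimensions, and we determine how many.

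1. Against a deterministic finite-memory opponent, all limit points lie in one set of dimension at most $\max\{S-2,0\}$. For $S\ge3$, an interval set inside it has at most $S-3$ sides of positive length (Theorem 1).
2. Take any MDP with a finite cost set and a state that every state-action pair reaches with positive probability. After two states are added, its entire fixed point set is the limit set of two value iteration players in a zero-sum single controller game (Theorem 2). Consequently, both $S-2$ and $S-3$ are attained (Corollary 1).
3. With $S\ge2$ states, $A\ge2$ actions and an arbitrary fixed response map, the least possible codimension is of order $1+S/\tau$. Here $\tau=\max\{1,\ln(A+1/h)/h\}$, $h=\ln(1/\gamma)$, and $\gamma$ is the discount factor (Theorem 3).

These results concern learning trajectories and leave the Nash equilibrium bound of [9] unchanged. The extremal games are specially chosen and run in exact arithmetic. We do not claim that their behaviour survives perturbation of the game.

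Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the dimension bounds, and Section 5 constructs games that attain them. Section 6 treats a prescribed number of actions, and Section 7 works out a three state game.

## 2 Related Research

The framework of [9] is extended to uncertain transition kernels and general value operators in [10]. These works prove that trajectories approach the fixed point set and study its extremal elements. Failure of value iteration to converge in general sum games is studied in [7, 11], and [11] finds cyclic behaviour in nearly all randomly drawn games.

Two player value iteration is a piecewise affine contraction. Such maps are asymptotically periodic for generic polyhedral partitions [6], but special ones can be chaotic. Kruglikov and Rypdal [8] obtain positive entropy in the plane by contracting toward a vertex while expanding angles. Catsigeras, Guiraud, Meyroneinc and Ugalde [5] use this mechanism to obtain an attractor that is an interval. They also give conditions for an attractor to have measure zero, and bound its dimension through the growth of the number of pieces. This is the closest work to ours. To our knowledge, the codimension two bound is new even for general piecewise affine contractions.

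Our constructions borrow the angle expansion of [8] and its use as a driver in [5]. The additional difficulty is that a Bellman operator is continuous, concave and order preserving, and the switching has to come from the players' greedy choices. We carry signed quantities as differences of values, in the spirit of the offsets in [1]. Counting local pieces over long blocks of time follows Buzzi's multiplicity argument [4]. Lemma 2 is a form of the deterministic chaos game [2].

## 3 Set-based Bounds and Two Player Value Iteration

**Notation**: We write $[N]=\{0,\dots,N-1\}$ and $t_+=\max\{t,0\}$. The vector of ones is $\mathbf 1$, and all distances use the infinity norm. An *interval set* is a product of compact intervals, its *sides*. A *cube* is an interval set with equal sides. For a bounded set $\mathcal X$, let $N(\mathcal X,\epsilon)$ be the least number of cubes of side $\epsilon$ that cover it. Its upper box dimension is
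$$\dim\mathcal X=\limsup_{\epsilon\to0}\frac{\ln N(\mathcal X,\epsilon)}{\ln(1/\epsilon)}.$$
All our dimension statements also hold for Hausdorff dimension.

### 3.1 Fixed point set and interval bound

An MDP has states $[S]$, actions $[A]$, transition distributions $P_{sa}\in\mathbb R^S$ and a discount factor $\gamma\in(0,1)$. For a cost matrix $C$, the Bellman operator is
$$f_C(V)_s=\min_a\ C_{sa}+\gamma P_{sa}^\top V .$$
For a non-empty compact cost set $\mathcal C$, the operator $F_{\mathcal C}(\mathcal V)=\{f_C(V)\mid C\in\mathcal C,\ V\in\mathcal V\}$ is a contraction on non-empty compact sets in the Hausdorff distance. It therefore has a unique fixed point set $\mathcal V^\star(\mathcal C)$ [9, Sec. 4].

In a stochastic game, the joint action $(a,b)$ at state $s$ produces costs $D^1_{sab},D^2_{sab}$ and a transition distribution $Q_{sab}$. The game is *zero-sum* if $D^2=-D^1$, and *single controller* if $Q_{sab}=P_{sa}$ for all $b$.

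For a single controller game, let $\underline C_{sa}=\min_bD^1_{sab}$ and $\overline C_{sa}=\max_bD^1_{sab}$. The *interval bound* is $[\underline V,\overline V]$, whose endpoints are the fixed points of $f_{\underline C}$ and $f_{\overline C}$. By order preservation, it contains $\mathcal V^\star(\mathcal C)$ whenever $\mathcal C\subseteq[\underline C,\overline C]$.

### 3.2 Opponents with finite memory

In *two player value iteration* [9, Alg. 1], player two starts with action $0$ at every state. At step $k$, player one computes
$$V^{k+1}_s=\min_a\sum_b\pi_2^k(s,b)\big(D^1_{sab}+\gamma Q_{sab}^\top V^k\big)$$
and takes $\pi_1^{k+1}(s)$ to be the first minimizer. Player two then chooses $\pi_2^{k+1}$. We write $\omega$ for the *limit set*, the set of limit points of $\{V^k\}$.

Player two uses a *response map* if $\pi_2^{k+1}=g(\pi_1^{k+1})$ for a fixed function $g$, whose values may be mixed policies. Player two *runs value iteration* if $\pi_2^{k+1}(s)$ is the first minimizer in
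$$W^{k+1}_s=\min_b\ D^2_{sab}+\gamma Q_{sab}^\top W^k,\qquad a=\pi_1^{k+1}(s).$$
In a single controller game the last term does not depend on $b$, so running value iteration is a response map.

**Definition 1.** Player two has *finite memory* if there is a finite set $\mathcal Q$ of modes, each prescribing a policy, such that $q^{k+1}=G(q^k,\pi_1^{k+1})$ for a fixed function $G$.

Every response map has finite memory, because player one has finitely many deterministic policies. Mode $q$ presents player one with a cost $C^q$ and a kernel $P^q$. One step of the iteration is thus a map $T$ on $\mathcal Q\times\mathbb R^S$.

Let $\mathcal B$ be the cube centred at $0$ with radius $(1+\max|C^q_{sa}|)/(1-\gamma)$. It is invariant, and every trajectory enters it. Define
$$\mathcal X^k=T^k(\mathcal Q\times\mathcal B),\qquad \mathcal L=\bigcap_k\operatorname{cl}\{V\mid(q,V)\in\mathcal X^k\text{ for some }q\}.$$
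Then $\omega\subseteq\mathcal L$ for every initial condition. In a single controller game, the value functions in $\mathcal X^k$ belong to $F_{\mathcal C}^k(\mathcal B)$ for any compact $\mathcal C$ containing all $C^q$. Hence $\mathcal L\subseteq\mathcal V^\star(\mathcal C)$.

## 4 Dimension of the Limit Set

In this section, player two has finite memory and player one has $A\ge2$ actions. The game need not be single controller.

### 4.1 Splitting of small cubes

A *word* $w=(q,\pi^1,\dots,\pi^m)$ of length $m\ge0$ consists of a mode and $m$ deterministic policies of player one. It determines the subsequent modes and an affine map $\phi_w$, obtained by using these policies in place of the minimization. The linear part of $\phi_w$ is $\gamma^m$ times a row stochastic matrix. So $\phi_w$ maps a cube of side $\epsilon$ into a cube of side $\gamma^m\epsilon$, and
$$\phi_w(V+t\mathbf 1)=\phi_w(V)+\gamma^mt\mathbf 1.\tag{1}$$
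The *itinerary* of $(q,V)$ is the word that the iteration actually follows.

In mode $q$, the greedy policy is determined by the signs, in $\{-,0,+\}$, of the comparisons
$$\Delta^q_{saa'}(V)=C^q_{sa}-C^q_{sa'}+\gamma(P^q_{sa}-P^q_{sa'})^\top V,\qquad a<a'.$$
Let $\mathcal H_m$ be the finite set of hyperplanes that are zero sets of non-constant functions $\Delta^q_{saa'}\circ\phi_w$, with $w$ of length less than $m$. Let $\mathcal Z_{m,c}$ be the union of those intersections of members of $\mathcal H_m$ that have codimension greater than $c$. By (1), all these hyperplanes and intersections are invariant under translation along $\mathbf 1$.

**Lemma 1.** *For every $m\ge1$ there are $\bar\epsilon_m\in(0,1]$ and $\kappa_m>0$ with the following property. If $1\le c\le S$ and $\mathcal K$ is a cube of side $\epsilon\le\bar\epsilon_m$, then at least one of the following holds.*

*(a) Every point of $\mathcal K$ is within $\kappa_m\epsilon$ of $\mathcal Z_{m,c}$.*

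*(b) For each $q$, the points of $\{q\}\times\mathcal K$ have at most $B_{m,c}$ itineraries of length $m$. Here $B_{m,1}=3$, and $B_{m,c}=(\mathrm eSA^2/c)^{cm}$ for $c\ge2$.*

**Proof.** Write each subfamily of $\mathcal H_m$ as a linear system $EV=v$ whose rows have unit $\ell_1$ norm. If all its hyperplanes meet $\mathcal K$, then $\|EV-v\|\le\epsilon$ on $\mathcal K$.

For an unsolvable system, $v$ has positive distance from the range of $E$. Choose $\bar\epsilon_m$ below all these finitely many distances. For a solvable system with pseudoinverse $E^+$, the point $V-E^+(EV-v)$ is a solution. Choose $\kappa_m$ above all the norms $\|E^+\|$.

Now let $\mathcal F$ consist of the members of $\mathcal H_m$ that meet $\mathcal K$. By these choices, their intersection is non-empty and comes within $\kappa_m\epsilon$ of every point of $\mathcal K$. If its codimension exceeds $c$, then (a) holds.

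Suppose instead that the normals of $\mathcal F$ span at most $c$ dimensions. Note that a function $\Delta^q_{saa'}\circ\phi_w$ as above has constant sign on $\mathcal K$ unless its zero set belongs to $\mathcal F$.

If $c=1$, then $\mathcal F$ has at most one member. It cuts $\mathcal K$ into at most three parts, on each of which all these functions have constant sign. By induction on time, each part has a single itinerary of length $m$.

If $c\ge2$, fix a word of length less than $m$. The next policy depends on the signs of $I=S\binom A2$ affine functions, and those whose sign varies on $\mathcal K$ factor through a common linear map to $\mathbb R^c$. Let $\nu(I,c)$ be the largest number of sign patterns of $I$ affine functions on $\mathbb R^c$. A new hyperplane splits each cell it crosses into three, so
$$\nu(I,c)\le\nu(I-1,c)+2\nu(I-1,c-1),\qquad \nu(0,c)=\nu(I,0)=1.$$
Since $c\le2I$, this gives
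$$\nu(I,c)\le\sum_{i\le c}2^i\binom Ii\le\Big(\frac{2I}c\Big)^c\Big(1+\frac cI\Big)^I\le\Big(\frac{\mathrm eSA^2}{c}\Big)^c.$$
Multiplying over the $m$ steps proves (b). $\square$

The essential point is that $B_{m,1}$ does not grow with $m$. Away from a set of codimension two, a small cube contracts for $m$ steps and breaks into at most three parts.

### 4.2 Covering bounds

**Theorem 1.** *Suppose that player two has finite memory, and let $h=\ln(1/\gamma)$.*

*(i) If $S\ge3$, then $N(\mathcal L,\epsilon)=O(\epsilon^{-(S-2)})$ as $\epsilon\to0$. If $S\le2$, then $\dim\mathcal L=0$.*

*(ii) For every integer $c$ with $2\le c\le S$,*
$$\dim\mathcal L\le\max\Big\{S-c-1,\ \frac ch\ln\frac{\mathrm eSA^2}c\Big\}.$$

*(iii) If $S\ge3$, every interval set contained in $\mathcal L$ has at most $S-3$ sides of positive length.*

**Proof.** Fix $m$ and $c$. Put $d=\max\{S-c-1,0\}$ and $\epsilon_j=\bar\epsilon_m\gamma^{mj}$. Let $N_j$ be the least number of sets $\{q\}\times\mathcal K$, with $\mathcal K$ a cube of side $\epsilon_j$, that cover $\mathcal X^{mj}$. Cubes are closed, so $N(\mathcal L,\epsilon_j)\le N_j$.

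Take such a cover and apply $T^m$. The image of a member of type (b) is covered by $B_{m,c}$ sets of side $\epsilon_{j+1}$.

The remaining points of $\mathcal X^{mj}$ have value functions in $\mathcal B$ within $\kappa_m\epsilon_j$ of $\mathcal Z_{m,c}$. This is a fixed finite union of affine subspaces of dimension at most $d$. We can therefore cover these points afresh by $O(\epsilon_j^{-d})$ sets of side $\epsilon_j$, each with at most $A^{Sm}$ itineraries. Thus, with $K$ independent of $j$,
$$N_{j+1}\le B_{m,c}N_j+K\epsilon_j^{-d}.$$
For $\alpha\ge d$, it follows that $N_{j+1}\epsilon_{j+1}^\alpha\le B_{m,c}\gamma^{m\alpha}N_j\epsilon_j^\alpha+K$. Hence
$$\sup_jN_j\epsilon_j^\alpha<\infty\quad\text{if }\alpha\ge d\text{ and }B_{m,c}\gamma^{m\alpha}<1.\tag{2}$$
Consecutive scales have a fixed ratio, so (2) gives $N(\mathcal L,\epsilon)=O(\epsilon^{-\alpha})$.

For (i), take $c=1$, any positive $\alpha\ge S-2$, and $m$ so large that $3\gamma^{m\alpha}<1$. For (ii), take $m=1$ and any $\alpha$ above the stated maximum.

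For (iii), suppose otherwise. Passing to a face, we find an interval set $\mathcal Y\subseteq\mathcal L$ with exactly $S-2$ sides of positive length. Keep the covers from (i), which satisfy $N_j\le K'\epsilon_j^{-(S-2)}$.

Choose any new block length $m'$, and apply Lemma 1 with $m'$ and $c=1$ to these covers. For large $j$, it shows that $\mathcal L$ is covered by $3N_j$ cubes of side $\gamma^{m'}\epsilon_j$ together with the closed $\kappa_{m'}\epsilon_j$-neighbourhood of
$$\mathcal Z'=\bigcup_{w\text{ of length }m'}\phi_w(\mathcal Z_{m',1}).$$
By (1), $\mathcal Z'$ is a finite union of affine subspaces of dimension at most $S-2$, each invariant under translation along $\mathbf 1$. The affine hull of $\mathcal Y$ has dimension $S-2$ and lacks this invariance, so none of these subspaces contains it. Therefore $\mathcal Y\cap\mathcal Z'$ has zero $(S-2)$-dimensional volume.

Letting $j\to\infty$ bounds the volume of $\mathcal Y$ by $3K'\gamma^{m'(S-2)}$. Since $m'$ is arbitrary, this volume is zero, a contradiction. $\square$

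If every cost entry ranges independently over an interval of positive length, then $F_{\mathcal C}(\{V\})$ has interior points, and so does $\mathcal V^\star(\mathcal C)$. This is the setting of the numerical example in [9]. For each response map, Theorem 1 replaces that bound by one that is at least two dimensions smaller.

**Remark 1.** Part (i) uses only that the branches are affine contractions selected by finitely many affine sign tests. It therefore holds for every piecewise affine contraction of a bounded subset of $\mathbb R^S$ with finitely many polyhedral pieces. For another norm, replace cubes of side $\epsilon$ by closed convex sets of diameter at most $\epsilon$.

## 5 Stochastic Games That Attain the Bounds

The proof of Theorem 1 indicates where to look for extremal games. The trajectory should approach a subspace of codimension two, while its angle around that subspace keeps changing the greedy policy.

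### 5.1 Generating every cost sequence

For $J\ge2$, define the zigzag map
$$\Theta(\theta)=J\theta+2\sum_{t=1}^{J-1}(-1)^t(J\theta-t)_+,\qquad\theta\in[0,1].\tag{3}$$
It maps each interval $[j/J,(j+1)/J]$ affinely onto $[0,1]$. For uniformly distributed $\theta$, the digits $\lfloor J\Theta^k(\theta)\rfloor$ are therefore independent and uniform on $[J]$.

Call a sequence *disjunctive* if every finite string occurs in it infinitely often. Call $\theta$ *typical* if its digit sequence is disjunctive and no $J\Theta^k(\theta)$ is an integer. Almost every $\theta$ is typical.

**Lemma 2.** *Let $\mathcal C=\{C^0,\dots,C^{J-1}\}$ and let $\{j_k\}$ be disjunctive. If $\|U^{k+1}-f_{C^{j_k}}(U^k)\|\to0$, then the limit set of $\{U^k\}$ is $\mathcal V^\star(\mathcal C)$.*

**Proof.** Let $\tilde U^{k+1}=f_{C^{j_k}}(\tilde U^k)$ start in $\mathcal V^\star$. This sequence stays in $\mathcal V^\star$, and contraction gives $\|U^k-\tilde U^k\|\to0$.

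Since $\mathcal V^\star=F_{\mathcal C}^m(\mathcal V^\star)$, each $V\in\mathcal V^\star$ is the image of a point of $\mathcal V^\star$ under some string of $m$ operators. After every occurrence of that string, $\tilde U^k$ is within $\gamma^m\operatorname{diam}\mathcal V^\star$ of $V$. As $m$ is arbitrary, $V$ is a limit point. $\square$

Next we realize (3) by minimization. Given three distinct states $z_0,z_1,z_2$, put
$$x=V_{z_1}-V_{z_0},\quad y=V_{z_2}-V_{z_0},\quad\rho=|x|+|y|,\quad\theta=|x|/\rho .$$

**Lemma 3.** *There are $4J$ probes $\xi$, each with a label $j(\xi)\in[J]$, and linear forms $\ell_{s\xi}$ in $(x,y)$, with the following property. If $\rho>0$ and $J\theta\notin\mathbb Z$, then the same probe $\xi^*$ is the unique minimizer of $\xi\mapsto\ell_{s\xi}(V)$ at every state $s$. Its label is $\lfloor J\theta\rfloor$, every $\ell_{s\xi^*}(V)$ is negative, and*
$$\ell_{z_1\xi^*}-\ell_{z_0\xi^*}=\rho\,\Theta(\theta),\qquad\ell_{z_2\xi^*}-\ell_{z_0\xi^*}=\rho\,(1-\Theta(\theta)).\tag{4}$$

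**Proof.** A probe is a triple $\xi=(j,\sigma,\sigma')\in[J]\times\{\pm1\}^2$ with label $j$. Put $\rho_\xi=\sigma x+\sigma'y$ and
$$\psi_\xi=\sum_{t=1}^j(t\rho_\xi-J\sigma x),\qquad\chi_\xi=J\sigma x+2\sum_{t=1}^j(-1)^t(J\sigma x-t\rho_\xi).$$
Define
$$\ell_{s\xi}=-\Lambda\rho_\xi+3\psi_\xi+\begin{cases}\chi_\xi&s=z_1,\\ \rho_\xi-\chi_\xi&s=z_2,\\0&\text{otherwise.}\end{cases}$$
For fixed $s$ and $j$, this is a linear combination of $\sigma x$ and $\sigma'y$ whose coefficients do not depend on the signs. Choose $\Lambda$ so large that both coefficients are always negative.

The hypothesis gives $x,y\ne0$. So for each $j$ the best signs are those of $x$ and $y$, and they give a negative value. With these signs, raising the label from $j-1$ to $j$ changes $\ell_{s\xi}$ by $1$, $3$ or $5$ times $\rho(j-J\theta)$. The unique best label is therefore $\lfloor J\theta\rfloor$. For this label, (3) gives $\chi_{\xi^*}=\rho\Theta(\theta)$, which proves (4). $\square$

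### 5.2 Realizing a fixed point set

**Theorem 2.** *Consider an MDP with $n$ states, $A_0$ actions and a cost set $\mathcal C=\{C^0,\dots,C^{J-1}\}$, $J\ge2$. Suppose that some state $z$ has positive probability under every $P_{sa}$. Let $\iota:\mathbb R^n\to\mathbb R^{n+2}$ replace the coordinate $z$ by three copies.*

*Then there is a zero-sum single controller game with $n+2$ states, the same discount factor, and action sets of sizes $(8J+1)A_0$ and $2J$, with the following properties.*

*(i) If both players run value iteration, then for almost every $V^0$,*
$$\omega=\iota\,\mathcal V^\star(\mathcal C)=\mathcal V^\star(\mathcal C'),$$
*where $\mathcal C'$ is a fixed finite set containing all the costs that player one meets along these trajectories.*

*(ii) The interval bound of the game is $[\iota\underline U,\iota\overline U]$. Here $\underline U$ and $\overline U$ are the optimal value functions of the MDP for the entrywise minimum and maximum of $\mathcal C$.*

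**Proof.** *Construction.* Replace $z$ by $z_0,z_1,z_2$. Let $\bar s$ be the original state corresponding to $s$. Let $\bar V\in\mathbb R^n$ be obtained from $V$ by averaging the three copies.

Player one has *probing* actions $(a,\xi,p)$, where $p\in\{0,1\}$, and *neutral* actions $a$. Player two has actions $(i,p')\in[J]\times\{0,1\}$. We specify each transition distribution by the expectation of $V$ under it.

| Action of player one | Expectation of $V$ | Cost $D^1$ against $(i,p')$ |
|---|---|---|
| $(a,\xi,p)$ | $P_{\bar sa}^\top\bar V+\eta\,\ell_{s\xi}(V)$ | $C^i_{\bar sa}$, plus $H$ if $(i,p')=(j(\xi),p)$ |
| $a$ | $P_{\bar sa}^\top\bar V$ | $C^i_{\bar sa}$ |

The coefficients of $\ell_{s\xi}$ sum to zero and are supported on the three copies, each of which has positive weight in $P_{\bar sa}^\top\bar V$. So these are probability distributions for small $\eta\in(0,1)$. Take $H>\max|C^i_{sa}-C^{i'}_{sa}|$ and $D^2=-D^1$.

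*Proof of (i).* For almost every $V^0$, we have $\rho^0>0$ and $\theta^0$ typical. Suppose that at step $k$ we have $\rho^k>0$ and $\theta^k=\Theta^k(\theta^0)$, and that player two uses the same index $i$ at all states. This holds at $k=0$.

For any $a$ and $\xi$, player one can avoid the surcharge $H$ by taking $p\ne p'$. The remaining minimization separates in $a$ and $\xi$. By Lemma 3, every greedy action at every state is a probing action with the probe $\xi^*$. Thus
$$V^{k+1}_s=f_{C^i}(\bar V^k)_{\bar s}+\gamma\eta\,\ell_{s\xi^*}(V^k).\tag{5}$$
Equation (4) gives $\rho^{k+1}=\gamma\eta\rho^k$ and $\theta^{k+1}=\Theta(\theta^k)$.

By the choice of $H$, player two's unique best reply to $(a,\xi^*,p)$ is $(j(\xi^*),p)$. Its next index is therefore $\lfloor J\theta^k\rfloor$ at all states. This completes the induction.

The indices form a disjunctive sequence, and $\rho^k\to0$. By (5) and Lemma 2, the limit set of $\{\bar V^k\}$ is $\mathcal V^\star(\mathcal C)$. Since $V^k-\iota\bar V^k\to0$, we obtain $\omega=\iota\mathcal V^\star(\mathcal C)$.

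Let $\mathcal C'$ consist of the costs induced by deterministic policies of player two that use a common index. All $\ell_{s\xi}$ vanish on the range of $\iota$. So a cost $C'\in\mathcal C'$ with index $i$ satisfies $f_{C'}\circ\iota=\iota\circ f_{C^i}$. Hence $\iota\mathcal V^\star(\mathcal C)$ is fixed by $F_{\mathcal C'}$, and equals $\mathcal V^\star(\mathcal C')$ by uniqueness.

*Proof of (ii).* Every action with component $a$ has smallest cost $\min_iC^i_{\bar sa}$. Its largest cost is at least $\max_iC^i_{\bar sa}$, with equality for the neutral action. Therefore $f_{\underline C}$ fixes $\iota\underline U$ and $f_{\overline C}$ fixes $\iota\overline U$. $\square$

To apply Theorem 2, we need finite cost sets whose fixed point sets have interior.

**Example 1 (Ring).** For $M\ge2$, let $\mathcal I_M=\{0,\frac1{M-1},\dots,1\}$. For $r\ge1$ and $\lambda\in(0,1)$, consider the maps on $\mathbb R^r$ given by
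$$Y_0'=u+\lambda Y_{r-1},\qquad Y_i'=\lambda Y_{i-1}\quad(1\le i<r),\qquad u\in\mathcal I_M.\tag{6}$$
These are the Bellman operators of a one action MDP with discount factor $\lambda$. If $M\lambda^r\ge1$, the intervals $u+[0,\lambda^r/(1-\lambda^r)]$ have union $[0,1/(1-\lambda^r)]$. The fixed point set is then the interval set
$$\mathcal R=\prod_{i\in[r]}\Big[0,\frac{\lambda^i}{1-\lambda^r}\Big].$$

**Corollary 1.** *Let $\gamma\in(0,1)$. There are zero-sum single controller games with $S$ states in which, when both players run value iteration, the following hold for almost every $V^0$.*

*(i) For $S\ge3$, the limit set is a parallelepiped of dimension $S-2$.*

*(ii) For $S\ge4$, in a second game, the limit set is the whole interval bound, and this bound has $S-3$ sides of positive length.*

*If $\gamma^{S-2}>1/2$, at most $33$ actions for player one and $8$ for player two are needed.*

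**Proof.** Put $r=S-3$, and let $M$ be the least integer above $\gamma^{-(S-2)}$. Then $M\gamma>1$, and we can choose $\lambda\in(0,\gamma)$ with $M\lambda^r\ge1$.

Take a one action MDP with an absorbing state $z$ and ring states $i\in[r]$. State $i$ moves to $i-1\bmod r$ with probability $\lambda/\gamma$, and to $z$ otherwise. Charge $u'$ at every state, and an additional $u$ at ring state $0$ if $r\ge1$. Then $V_z'=u'+\gamma V_z$, while the differences $Y_i=V_i-V_z$ follow (6).

For (i), let $(u,u')$ range over $\mathcal I_M^2$. In the coordinates $(V_z,Y)$, Example 1 shows that the fixed point set is $[0,1/(1-\gamma)]\times\mathcal R$, with the second factor absent if $r=0$. Apply Theorem 2(i).

For (ii), fix $u'=0$. The fixed point set is now $\{0\}\times\mathcal R=[\underline U,\overline U]$. Its $z$ coordinate is constant, so its image under $\iota$ is $[\iota\underline U,\iota\overline U]$. Apply both parts of Theorem 2.

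If $\gamma^{S-2}>1/2$, then $M=2$ and $J\le4$. $\square$

Thus neither $S-2$ nor $S-3$ in Theorem 1 can be lowered, even when the game is zero-sum and the opponent is known to run value iteration.

### 5.3 Shared control

When player two also controls the transitions, its greedy policy depends on $W^k$, which provides unbounded memory. The loss of dimension can then disappear.

**Proposition 1.** *Consider any MDP with $S\ge3$ states and a cost set $\mathcal C=\{C^0,\dots,C^{J-1}\}$, $J\ge2$. There is a zero-sum stochastic game on the same states such that, when both players run value iteration, $\omega=\mathcal V^\star(\mathcal C)$ for $V^0=0$ and almost every $W^0\in[0,1]^S$. In particular, $\omega$ can have non-empty interior.*

**Proof.** Choose any three states as $z_0,z_1,z_2$. Let $\bar c=\max|C^j_{sa}|$ and $H=2+2\bar c/(1-\gamma)$. The players have actions $(a,p)$ and $(\xi,p')$, with $p,p'\in\{0,1\}$.

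- If $p\ne p'$, player one pays $C^{j(\xi)}_{sa}$ and the transition distribution is $P_{sa}$.
- If $p=p'$, player one pays $H$ and the expectation of a vector $W$ is $\frac1S\mathbf 1^\top W+\eta\ell_{s\xi}(W)$, with $\eta>0$ small.

Suppose that $\|V^k\|\le\bar c/(1-\gamma)$ and $\max W^k-\min W^k\le1$. The choice of $H$ makes player one mismatch the current $p'$, and then makes player two match the new $p$. Both inequalities are preserved by the resulting updates.

By Lemma 3 applied to $W^k$, player two uses a common probe at all states, and its labels are the digits of $\theta(W^0)$. Player one therefore applies the operators $f_{C^j}$ along a disjunctive sequence, and Lemma 2 applies. For the last assertion, use Example 1 with $r=S$ and $\lambda=\gamma$. $\square$

## 6 Application to Games with a Given Number of Actions

For fixed $\gamma$, the action sets in Corollary 1 grow with $S$. This is unavoidable, and the trade-off can be determined up to absolute constants.

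**Theorem 3.** *Let $S\ge2$, $A\ge2$ and $\gamma\in(0,1)$. Put*
$$h=\ln(1/\gamma),\qquad L=\ln(A+1/h),\qquad\tau=\max\{1,L/h\}.$$
*Let $d^\star$ be the supremum of $\dim\omega$ over all single controller games with $S$ states, discount factor $\gamma$ and $A$ actions for player one, all response maps, and all $V^0$. Then*
$$\max\Big\{2,\frac S{16\tau}\Big\}\ \le\ S-d^\star\ \le\ 5+\frac{16S}\tau.$$

**Proof.** *First inequality.* Theorem 1(i) gives $S-d^\star\ge2$. Let $\delta=1/(16\tau)$ and $c=\lfloor\delta S\rfloor$. We may assume $c\ge2$.

We have $L\ge\ln2$ and $\ln A\le L$. Also $\ln\tau\le2L$, because both $\ln L$ and $\ln(1/h)$ are at most $L$. Hence
$$\ln(\mathrm eA^2/\delta)=\ln(16\mathrm e)+2\ln A+\ln\tau\le10L.$$
The function $t\ln(\mathrm eA^2/t)$ increases on $(0,1]$, and $\delta/h\le1/(16L)$. Therefore
$$\frac ch\ln\frac{\mathrm eSA^2}c\le\frac{\delta S}h\,10L\le\frac{10}{16}S\le(1-\delta)S.$$
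Also $S-c-1\le(1-\delta)S$. Theorem 1(ii) now gives $S-d^\star\ge\delta S$.

*A block with $A$ actions.* For the second inequality, we spread the breakpoints of (3) over the states of a ring. Let $r\ge2$ be even, put $J=r(A-1)+1$, and assume that
$$J\gamma^r>1.\tag{7}$$
Choose $\beta\in(0,1)$ so that $\lambda=\beta\gamma$ satisfies $J\lambda^r\ge1$.

A block has ring states $i\in[r]$, indexed modulo $r$, and three more states $z_0,z_1,z_2$. Let $\mu$ be the mean of $V$ over the block. For small $\eta>0$, we now set
$$v=\sum_{i\in[r]}(-1)^iV_i,\qquad x=V_{z_1}-V_{z_0}-\eta v,\qquad y=V_{z_2}-V_{z_0}.$$
Let $t_{i,1}<\dots<t_{i,A-1}$ be the integers in $\{1,\dots,J-1\}$ congruent to $i$ modulo $r$. Player two has actions $b\in\{0,1\}$. Action $a\in[A]$ of player one has the following effect.

| State | Expectation of $V$ | Cost $D^1$ |
|---|---|---|
| $i$ | $\beta V_{i-1}+(1-\beta)\mu-2\eta\sum_{l=1}^a(Jx-t_{i,l}\,y)$ | $b$ if $i=0$, otherwise $0$ |
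| $z_0$ | $\mu$ | $0$ |
| $z_1$ | $\mu+\eta^2Jx-\eta\beta v$ | $\eta b$ |
| $z_2$ | $\mu+\eta^2y$ | $0$ |

Each row is a distribution with full support on the block, plus an $O(\eta)$ form whose coefficients sum to zero. It is thus a distribution for small $\eta\in(0,1)$. The response map plays $b=1$ throughout the block with probability $u=\sum_i\pi_1(i)/(J-1)$.

Suppose that $y>0$ and $\theta=x/y\in(0,1)$ is typical. The greedy action at ring state $i$ is the number of $t_{i,l}$ below $J\theta$. So the next response is $u=\lfloor J\theta\rfloor/(J-1)$.

Since $r$ is even, $t_{i,l}$ has the parity of $i$. One step under the current $u$ therefore gives
$$v'=u-\gamma\beta v-2\gamma\eta\sum_{t=1}^{J-1}(-1)^t(Jx-ty)_+,$$
$$V'_{z_1}-V'_{z_0}=\eta u+\gamma\eta^2Jx-\gamma\eta\beta v.$$
The terms in $u$ and $v$ cancel in $x'$. By (3),
$$x'=\gamma\eta^2y\,\Theta(\theta),\qquad y'=\gamma\eta^2y.$$
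Thus $\theta$ follows $\Theta$, both $x$ and $y$ tend to zero, and the responses form a disjunctive sequence in $\mathcal I_J$.

Put $Y_i^k=V_i^k-\alpha_k$, where $\alpha_0=0$ and $\alpha_{k+1}=\lambda\alpha_k+\gamma(1-\beta)\mu^k$. Then $Y^k$ follows (6) up to an error tending to zero. By Lemma 2, its limit set is $\mathcal R$.

Consider the linear map that takes $V$ to its ring coordinates modulo $\mathbf 1$. Since $\{V^k\}$ is bounded, this map sends $\omega$ onto the image of $\mathcal R$, which has dimension $r-1$. The block has $r+3$ states, so it loses at most four dimensions.

*Combining blocks.* Place several blocks side by side with a common $\beta$, and draw their initial values of $\theta$ independently and uniformly. The joint digit sequence is almost surely disjunctive. Lemma 2 then applies to the product of the rings, so the lower bounds $r-1$ add.

If $\tau\le16$, the second inequality is trivial. Otherwise $\tau=L/h$. Let $r\ge4$ be the largest even integer not exceeding $\tau/4$. Then
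$$1/h=\tau/L<4(r+2)/\ln2<6r+12.$$
Since $J\ge r+A-1\ge5$, we get $A+1/h<6J+8<J^4$. Hence $rh\le L/4<\ln J$, which is (7). The function $r\mapsto\ln(r(A-1)+1)-rh$ is concave and vanishes at zero, so (7) also holds for every shorter ring.

Use $\lfloor S/(r+3)\rfloor$ blocks with ring length $r$. If at least five states remain, one shorter block uses all but at most one of them. Make any unused states absorbing with zero cost. The total loss is at most
$$\frac{4S}{r+3}+5\le\frac{16S}\tau+5.\qquad\square$$

For $\gamma$ near one, $\tau$ is the effective horizon $1/(1-\gamma)$ times a logarithmic factor. Theorem 3 says that, in order of magnitude, one dimension is lost for every $\tau$ states. In particular, a fixed fraction of all dimensions is lost when $A$ and $\gamma$ are fixed. Unlike Theorem 2, this construction uses a response map that we do not claim comes from value iteration.

## 7 Numerical Example

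The mechanism of Theorem 2 can be checked by hand in a general sum game with three states and two actions per player. Let $\gamma=0.9$ and $D^1_{sab}=b$. Player two pays $1$ if $b\ne a$ and $0$ otherwise, so its value iteration copies player one's action. The vectors $9P_{sa}$ are as follows.

| | $a=0$ | $a=1$ |
|---|---|---|
| $s=0$ | $(3,3,3)$ | $(3,0,6)$ |
| $s=1$ | $(1,5,3)$ | $(1,0,8)$ |
| $s=2$ | $(3,2,4)$ | $(3,1,5)$ |

Suppose that $x=V_1-V_0$ and $y=V_2-V_0$ are positive and distinct. Player one takes action $1$ at all states if $x>y$, and action $0$ at all states otherwise. In either case,
$$(x',y')=\tfrac1{10}\big(2\min\{x,y\},\ |x-y|\big).$$
The sum $x+y$ shrinks by a factor of ten, while $\theta=x/(x+y)$ follows the tent map. Meanwhile $V_0'=b+0.9V_0+O(x+y)$.

By Lemma 2, for almost every such initial value function,
$$\omega=\{t\mathbf 1\mid0\le t\le10\}.$$
The interval bound is $[0,10]^3$. The trajectory comes arbitrarily close to both of its endpoints, so a plot of $\|V^k\|$ would show the bound to be tight. Nevertheless, the limit set has dimension one. By Theorem 1, no finite-memory opponent can produce a limit set of larger dimension in any three state game.

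## 8 Conclusion

Against a deterministic finite-memory opponent, the limit set of value iteration has codimension at least two when $S\ge2$. This is optimal already for two value iteration players in a zero-sum single controller game, where a trajectory can fill an entire fixed point set of dimension $S-2$ or an entire interval bound of dimension $S-3$. For general response maps, the unavoidable loss is of order $1+S/\tau$. It remains open whether this order is attained for all $A$ and $\gamma$ when the opponent also runs value iteration.
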